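\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELPP}{\ensuremath{\mathcal{EL}^{++}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CB}{\mathcal{C}}
\newcommand{\PB}{\mathcal{P}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\nm}[1]{\mathsf{#1}}
\renewcommand{\emptyset}{\varnothing}

\title{An Elementary Proof of NP-Completeness for EL++\\
with Linear Constraints on the Probability of Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finger showed that satisfiability is NP-complete for the description logic
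EL++, without concrete domains, extended with rational linear constraints on
the probabilities of concept inclusions. His upper bound rests on the
polynomial-time decision procedure for EL++. We prove the same theorem without
any reasoning procedure for that logic. A single structural induction shows
that the non-empty extensions of the input concepts, in any interpretation,
are themselves the individuals of a small interpretation. It gives the input
concept inclusions the same truth values and preserves all role inclusions.
A whole probabilistic model can therefore be guessed and checked by direct
evaluation. For the lower bound, one probabilistic constraint suffices to
encode the independent set problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The description logic \ELPP\ offers conjunctions, existential restrictions,
nominals and role inclusions, and yet admits polynomial-time reasoning
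\citep{BBL05}. \citet{Fin19} extended its version without concrete domains by
linear constraints on the probabilities of axioms. His main result
\citep[Theorem~1]{Fin19} is that satisfiability in the extended logic is
NP-complete. Our purpose is to give a simpler proof of that theorem, in its
full generality.

The probabilistic side of the upper bound is well understood. As in
propositional probabilistic logic \citep{GKP88,FHM90}, linear algebra shows
that few interpretations need to receive positive probability. The logical
side is to certify that those interpretations exist. Here the axioms that
they falsify matter as much as those that they satisfy.

\begin{example}\label{ex:flu}
Mary has a fever, and a patient is suspected of having whatever causes one of
her symptoms:
\[
\{\nm{mary}\}\sqsubseteq\exists\nm{hasSymptom}.\nm{Fever},
\qquad
\nm{hasSymptom}\circ\nm{hasCause}\sqsubseteq\nm{suspectOf}.
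\]
Her doctor is unsure whether every fever this season is caused by flu, and
whether Mary is a suspected flu case:
\[
\nm{Ax}_1:=\nm{Fever}\sqsubseteq\exists\nm{hasCause}.\nm{Flu},
\qquad
\nm{Ax}_2:=\{\nm{mary}\}\sqsubseteq\exists\nm{suspectOf}.\nm{Flu}.
\]
The four statements are jointly consistent. Even so, the assessments
$P(\nm{Ax}_1)=0.6$ and $P(\nm{Ax}_2)\le 0.5$ cannot both hold. They call for a
model of the first two statements in which $\nm{Ax}_1$ is true and $\nm{Ax}_2$
is false, and there is none.
\end{example}

Finger's certificate records each interpretation as a vector of truth values,
so the verifier must decide whether such a vector is realizable. His proof
leaves that step implicit. It can be carried out by replacing each false axiom
$C\sqsubseteq D$ with $\{b\}\sqsubseteq C$ and $\{b\}\sqcap D\sqsubseteq\bot$,
for a fresh name $b$, and running the algorithm of \citet{BBL05}. The proof
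then depends on a normal form, a system of completion rules, and the
termination, soundness and completeness of those rules.

We put the interpretations themselves in the certificate, after shrinking them
by a direct construction. One short induction thus replaces all of that
machinery, and true and false axioms are handled together. We also replace
Finger's reduction from SAT, which simulates negation by pairs of
complementary concepts, with a single inequality. Apart from elementary linear
algebra, the only result we assume is the NP-hardness of the independent set
problem.

The ingredients have precedents. Our construction is a semantic counterpart of
the canonical models of \citet{BBL05}. Its definition of roles comes from the
representation of semilattices with operators on their own elements; see
\citet{Jac04} and \citet[Section~4.1]{KKTWZ19}. \citet{Sof13} uses such
semilattices, with a locality argument, to explain the tractability of \EL\
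and its extensions. \citet{OT19} obtain polynomial-size models for Boolean
combinations of \EL\ axioms, without nominals or role inclusions, through
normal forms and canonical models, and use them for an NP upper bound.
Hardness of constraints on events and their pairwise intersections is
classical \citep{GKP88,Pit91}, and the encoding of a random independent set by
pairwise exclusive events is used, for instance, by \citet{KMM26}. Our
contribution is the observation that the semilattice representation can be
applied directly to the non-empty extensions of the input concepts, where it
covers nominals, $\bot$, role inclusions and false axioms at once.

Section~\ref{sec:prelim} recalls \ELPP, and Section~\ref{sec:prob} states the
probabilistic satisfiability problem. Section~\ref{sec:proof} contains the
proof, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

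Throughout, \ELPP\ is taken without concrete domains, as in \citet{Fin19}.
Let $A$, $r$ and $a$ range over concept names, role names and individual
names, respectively. \emph{Concepts} are generated by
\[
C,D \;::=\; \top \mid \bot \mid A \mid \{a\} \mid C\sqcap D \mid \exists r.C .
\]
An \emph{axiom} is a concept inclusion $C\sqsubseteq D$. A \emph{role
inclusion} has the form $r_1\circ\cdots\circ r_h\sqsubseteq r$. A \emph{CBox}
consists of finitely many axioms and role inclusions. Assertions need no
separate treatment, since $C(a)$ abbreviates $\{a\}\sqsubseteq C$ and $r(a,b)$
abbreviates $\{a\}\sqsubseteq\exists r.\{b\}$.

An \emph{interpretation} $\I$ has a non-empty, possibly infinite, domain
$\Delta^\I$, and provides sets $A^\I\subseteq\Delta^\I$, relations
$r^\I\subseteq\Delta^\I\times\Delta^\I$ and elements $a^\I\in\Delta^\I$. For
$Y\subseteq\Delta^\I$ write
\[
\Diamond^\I_r Y=\{x\in\Delta^\I \mid \tuple{x,y}\in r^\I
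\text{ for some } y\in Y\}.
\]
This operator is monotone and maps $\emptyset$ to $\emptyset$. The
\emph{extensions} of the remaining concepts are
\[
\top^\I=\Delta^\I,\quad \bot^\I=\emptyset,\quad \{a\}^\I=\{a^\I\},\quad
(C\sqcap D)^\I=C^\I\cap D^\I,\quad (\exists r.C)^\I=\Diamond^\I_r C^\I .
\]
We write $\I\models C\sqsubseteq D$ when $C^\I\subseteq D^\I$. We write
$\I\models r_1\circ\cdots\circ r_h\sqsubseteq r$ when $\tuple{x_0,x_h}\in r^\I$
for all $x_0,\dots,x_h$ such that $\tuple{x_{i-1},x_i}\in r_i^\I$ for
$1\le i\le h$. For a CBox $\CB$, $\I\models\CB$ means that $\I$ satisfies each
member of $\CB$.

\section{\ELPP\ with Probabilistic Constraints}
\label{sec:prob}

A \emph{probabilistic knowledge base} $\K=\tuple{\CB,\PB}$ consists of a CBox
$\CB$ and a set $\PB$ of $k$ \emph{probabilistic constraints}
\begin{equation}\label{eq:constraint}
b_{i1}P(\alpha_1)+\cdots+b_{i\ell}P(\alpha_\ell)\;\bowtie_i\;q_i,
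\qquad i=1,\dots,k.
\end{equation}
Here $\alpha_1,\dots,\alpha_\ell$ are axioms, each $\bowtie_i$ is one of
$\le$, $\ge$, $=$, and the $b_{is}$ and $q_i$ are rational numbers, written as
fractions of binary integers.

A \emph{model} of $\K$ is a finite list $\I_1,\dots,\I_m$ of interpretations
satisfying $\CB$, with real weights $\pi_1,\dots,\pi_m\ge0$ adding up to $1$,
such that \eqref{eq:constraint} holds for
\[
P(\alpha)=\sum_{j\,:\,\I_j\models\alpha}\pi_j .
\]
\citet{Fin19} also admits interpretations of weight $0$ that violate $\CB$.
This makes no difference, as they can be discarded. Repetitions in the list
are harmless too, as their weights can be added.

\begin{definition}
The \emph{probabilistic satisfiability problem} for \ELPP\ asks whether a
given probabilistic knowledge base has a model.
\end{definition}

\section{The Complexity of Probabilistic Satisfiability}
\label{sec:proof}

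Fix $\K=\tuple{\CB,\PB}$. Let $\Sub$ consist of $\top$ and all concepts
occurring in $\CB$ or $\PB$, subconcepts included, and let $n=|\Sub|$. Note
that $n$ is at most linear in the length of $\K$. We first bound the size of
the interpretations in a model, and then their number and weights.

\subsection{Why Not Delete or Merge Individuals?}

The two obvious ways of shrinking an interpretation run into trouble. Deleting
individuals destroys witnesses: the natural numbers with $r$ read as $<$
satisfy $\top\sqsubseteq\exists r.\top$, but no non-empty finite part of them
does. Merging individuals creates paths: identifying the end of an $r_1$-edge
with the start of an $r_2$-edge may violate $r_1\circ r_2\sqsubseteq r$.

We use instead \emph{sets} of individuals, possibly overlapping, as the new
individuals. There is an edge from $X$ to $Y$ when \emph{every} member of $X$
has a successor in $Y$. Any path through these sets can then be followed in
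the original interpretation.

\subsection{Small Interpretations}

\begin{lemma}\label{lem:small}
For every interpretation $\I$ there is an interpretation $\J$ with at most $n$
individuals such that:
\begin{enumerate}
\item[(i)] for all $C,D\in\Sub$, $\J\models C\sqsubseteq D$ iff
$\I\models C\sqsubseteq D$;
\item[(ii)] $\J$ satisfies every role inclusion that $\I$ satisfies.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta^\J=\{C^\I\mid C\in\Sub\}\setminus\{\emptyset\}$. This set has at
most $n$ elements, one of which is $\top^\I$. With $X,Y$ ranging over
$\Delta^\J$, put
\[
A^\J=\{X\mid X\subseteq A^\I\},\qquad
r^\J=\{\tuple{X,Y}\mid X\subseteq\Diamond^\I_r Y\},\qquad
a^\J=\{a^\I\}\ \text{ for }\{a\}\in\Sub .
\]
Other individual names are interpreted arbitrarily. We show by induction on
$C\in\Sub$ that, for all $X\in\Delta^\J$,
\begin{equation}\label{eq:truth}
X\in C^\J \quad\text{iff}\quad X\subseteq C^\I .
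\end{equation}
\begin{itemize}
\item For a concept name this is the definition. For $\top$ both sides are
true. For $\bot$ both are false, as $X\neq\emptyset$.
\item For $\{a\}$ both sides say that $X=\{a^\I\}$, again as $X\ne\emptyset$.
\item For $C\sqcap D$, by induction, both sides say that $X\subseteq C^\I$ and
$X\subseteq D^\I$.
\item If $X\in(\exists r.C)^\J$, then $X\subseteq\Diamond^\I_rY$ for some
$Y\in C^\J$. By induction $Y\subseteq C^\I$, so
$X\subseteq\Diamond^\I_rC^\I=(\exists r.C)^\I$. Conversely, let
$X\subseteq\Diamond^\I_rC^\I$. Since $X$ is non-empty, so is $Y=C^\I$. Hence
$Y\in\Delta^\J$ and $\tuple{X,Y}\in r^\J$. By induction $Y\in C^\J$, so
$X\in(\exists r.C)^\J$.
\end{itemize}

For (i), if $C^\I\subseteq D^\I$ then \eqref{eq:truth} gives
$C^\J\subseteq D^\J$. Otherwise $C^\I$ is non-empty, so it is an individual of
$\J$, and by \eqref{eq:truth} it lies in $C^\J\setminus D^\J$.

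For (ii), let $\I\models r_1\circ\cdots\circ r_h\sqsubseteq r$ and let
$\tuple{X_{i-1},X_i}\in r_i^\J$ for $1\le i\le h$. Monotonicity, followed by
the role inclusion in $\I$, gives
\[
X_0\;\subseteq\;\Diamond^\I_{r_1}\cdots\Diamond^\I_{r_h}X_h
\;\subseteq\;\Diamond^\I_rX_h ,
\]
that is, $\tuple{X_0,X_h}\in r^\J$.
\end{proof}

\begin{example}
Continuing Example~\ref{ex:flu}, let $F=\{f_0,f_1,\dots\}$ and
$F'=F\setminus\{f_0\}$. Let $\I$ have domain $\Delta=\{p,g\}\cup F$, with
$\nm{mary}^\I=p$, $\nm{Fever}^\I=F$, $\nm{Flu}^\I=\{g\}$ and
\[
\nm{hasSymptom}^\I=\{\tuple{p,f_0}\},\qquad
\nm{hasCause}^\I=F'\times\{g\},\qquad
\nm{suspectOf}^\I=\emptyset .
\]
This satisfies the first two statements and falsifies $\nm{Ax}_1$ and
$\nm{Ax}_2$. The individuals of $\J$ are $\Delta$, $\{p\}$, $\{g\}$, $F$ and
$F'$. There are $\nm{hasSymptom}$-edges from $\{p\}$ to $F$ and $\Delta$,
$\nm{hasCause}$-edges from $F'$ to $\{g\}$ and $\Delta$, and no others. The
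first two statements still hold, while $F$ refutes $\nm{Ax}_1$ and $\{p\}$
refutes $\nm{Ax}_2$.
\end{example}

\subsection{A Linear Algebraic Bound on the Distribution}

After multiplying each constraint by the product of its denominators, which
takes polynomial time, we may assume that all $b_{is}$ and $q_i$ are integers.
Let $L=1+\sum_{i,s}|b_{is}|+\sum_i|q_i|$. The next lemma is the usual basic
solution argument \citep{GKP88,FHM90}, whose proof we include for
completeness.

\begin{lemma}\label{lem:weights}
If $\K$ has a model, then it has one with at most $k+1$ interpretations, in
which each weight is a quotient of positive integers not exceeding
$(k+1)!\,L^{k+1}$.
\end{lemma}

\begin{proof}
Fix the interpretations of a model and treat its weights as unknowns. Add a
non-negative slack variable, with coefficient $\pm1$, to each inequality in
\eqref{eq:constraint}. Together with $\sum_j\pi_j=1$, this gives a solvable
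system $Mz=d$, $z\ge0$, of $k+1$ equations. The entries of $M$ and $d$ are
integers of absolute value at most $L$.

Take a solution $z$ with minimal support $T$. The columns of $M$ indexed by
$T$ are linearly independent. Otherwise $My=0$ for some $y$ supported in $T$
with a positive entry, and $z-\varepsilon y$, for
$\varepsilon=\min\{z_j/y_j\mid y_j>0\}$, would be a non-negative solution with
smaller support. Thus $|T|\le k+1$, and some $|T|$ rows of these columns form
an invertible matrix. By Cramer's rule, each $z_j$ with $j\in T$ is a quotient
of integer determinants of absolute value at most $|T|!\,L^{|T|}$. Finally,
discard the interpretations of weight $0$.
\end{proof}

\subsection{NP-Completeness}

The \emph{independent set problem} asks, for a graph $G=\tuple{V,E}$ and an
integer $t$, whether $G$ has at least $t$ pairwise non-adjacent vertices. It
is NP-hard, being the clique problem of \citet{Kar72} on the complement graph.

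\begin{lemma}\label{lem:hard}
Probabilistic satisfiability is NP-hard, even for knowledge bases with no
roles and a single probabilistic constraint.
\end{lemma}

\begin{proof}
Given $G$ and $t$, take an individual name $a$ and a concept name $A_v$ for
each $v\in V$, and let
\[
\CB=\{A_u\sqcap A_v\sqsubseteq\bot\mid uv\in E\},
\qquad
\PB=\Big\{\sum_{v\in V}P(\{a\}\sqsubseteq A_v)\ge t\Big\}.
\]
If $\I\models\CB$, then $S(\I)=\{v\mid a^\I\in A_v^\I\}$ is independent. The
constraint says that $\sum_j\pi_j|S(\I_j)|\ge t$, so in any model some
$S(\I_j)$ has at least $t$ vertices. Conversely, let $S$ be independent with
$|S|\ge t$. We obtain a model by giving weight $1$ to the one-element
interpretation in which $A_v$ is non-empty exactly when $v\in S$.
\end{proof}

The instances in Finger's reduction have an empty CBox and constrain only
assertions. The proof above covers that case as well, if each edge axiom is
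replaced by the constraint $P(\{a\}\sqsubseteq A_u\sqcap A_v)=0$.

\begin{theorem}[{\citealp[Theorem~1]{Fin19}}]\label{thm:main}
The probabilistic satisfiability problem for \ELPP\ without concrete domains,
with constraints of the form \eqref{eq:constraint}, is NP-complete.
\end{theorem}

\begin{proof}
Hardness is Lemma~\ref{lem:hard}. For membership, suppose that $\K$ has a
model. Choose one as in Lemma~\ref{lem:weights} and apply
Lemma~\ref{lem:small} to each of its interpretations, keeping the weights. The
new interpretations satisfy $\CB$ by (i) and (ii), and every $P(\alpha_s)$ is
unchanged by (i). So $\K$ has a model with at most $k+1$ interpretations, each
with at most $n$ individuals, and with weights of polynomially many bits.
Listing only the names that occur in $\K$, we can write it down in polynomial
space.

Guess such a list of interpretations and weights. In each interpretation,
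compute the extensions of the concepts in $\Sub$ from the inside out, read off
the truth values of the axioms, and test the role inclusions by multiplying
Boolean matrices of order at most $n$. Accept iff every interpretation
satisfies $\CB$ and the weights are non-negative, add up to $1$ and satisfy
\eqref{eq:constraint}. This takes polynomial time, and some guess is accepted
exactly when $\K$ has a model.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:conc}

We have reproved Finger's NP-completeness theorem directly from the semantics
of \ELPP\ without concrete domains. The proof also gives an explicit bound: a
satisfiable knowledge base with $k$ probabilistic constraints and $n$
subconcepts, counting $\top$, has a model made of at most $k+1$
interpretations with at most $n$ individuals each. The saving comes from the
fact that membership in NP requires only the existence of small
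interpretations, and not a method for finding them. We have not revisited
Finger's algorithms for column generation and probabilistic extension.

Two directions remain to be explored. One is whether a SAT encoding of
interpretations with at most $n$ individuals is a practical way of generating
columns. The other is which concrete domains admit an equally direct version
of Lemma~\ref{lem:small}.

\end{document}
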